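\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Stab}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Critical Smoothness of Spectral Algorithms with\\
Fixed Gaussian and Other Infinitely Smooth Kernels}
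\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Reimherr (2025) state that every spectral algorithm with a fixed-bandwidth Gaussian kernel attains the minimax rate $n^{-2m/(2m+d)}$ over Sobolev balls of order $m>d/2$, under a hypothesis on the eigenfunctions of the kernel. We remove this hypothesis, correct the regularization parameter, and find the smoothness at which optimality breaks down. Our results hold on every bounded Lipschitz domain with a design density bounded above and below, and for every filter of positive qualification. They cover all stationary kernels whose spectral density is radial, decreases faster than any power, and is concave on a log--log scale. There is a critical smoothness $m_*$, determined by the kernel and the domain. For $m>m_*$ the minimax rate is attained, adaptively and with no logarithmic factor. For $m<m_*$ the best rate is $n^{-2m/(2m_*+d)+o(1)}$. For the Gaussian kernel, $m_*=1/2$ on smooth domains in every dimension and $m_*=d/2$ on polytopes, and optimality requires $\log(1/\lambda)\asymp n^{1/(2m+d)}\log n$. We also characterize the kernels with $m_*=0$. One is the average of Gaussian kernels over a log-normal bandwidth. With this single kernel, every spectral algorithm is minimax optimal for all $m>0$ on all Lipschitz domains.
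\end{abstract}

\section{Introduction}

Kernel methods estimate a regression function $f^*$ from $n$ noisy observations by an element of a reproducing kernel Hilbert space (RKHS). Ridge regression, early-stopped gradient descent and principal component regression all do this by applying a filter to the empirical covariance operator, and are known together as \emph{spectral algorithms}. The kernel is usually chosen without knowing the smoothness of $f^*$. If it is much rougher than $f^*$, an algorithm of low qualification saturates and misses the minimax rate. We study how far an infinitely smooth kernel, fixed once and for all, solves this problem.

\subsection{Optimal learning with a fixed kernel}

\citet{LR} proposed the fixed-bandwidth Gaussian kernel as a cure for saturation. Their Theorem~1 asserts the rate $n^{-2m/(2m+d)}$ for $f^*\in H^m$, $m>d/2$, with $\log(1/\lambda)\asymp n^{2/(2m+d)}$, under a condition on the eigenfunctions of the kernel operator. Their adaptive version loses a logarithmic factor.

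\paragraph{Contribution 1 (Optimal rates with no eigenfunction condition)}
For design densities bounded above and below, we prove the minimax rate for every $m$ above a critical value $m_*$. For the Gaussian kernel this covers $m>d/2$ on all Lipschitz domains, and $m>1/2$ on smooth domains of any dimension. The noise needs only four moments, and adaptation costs a constant factor. We also determine all optimal choices of $\lambda$. The choice of \citet{LR} is not among them (Section~\ref{sec:disc2}).

\subsection{The limits of robustness}

The question behind the work of \citet{LR} is whether one kernel can serve every smoothness and every algorithm. A full answer needs a lower bound for the algorithms themselves.

\paragraph{Contribution 2 (The exact exponent for every $m>0$)}
We show that $m_*$ is a true threshold. For each kernel in our class, each Lipschitz domain and each filter, the best exponent of convergence is
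\[
\frac{2m}{2\max\{m,m_*\}+d}.
\]
If the spectral density is $\exp(-|\xi|^a)$ and $\gamma=\min\{a,1\}$, then $m_*=\gamma/2$ on smooth domains and $m_*=\gamma d/2$ on polytopes. For example, on the ten-dimensional cube with $m=2$, Gaussian spectral algorithms have exponent $1/5$, while the minimax exponent is $2/7$. On the ten-dimensional ball they attain $2/7$.

\paragraph{Contribution 3 (Kernels that are optimal for all smoothness levels)}
A kernel in our class is optimal for all $m>0$ if and only if its spectral density is $\exp(-|\xi|^{o(1)})$. The Gaussian kernel fails this test on every domain. Its average over a log-normal bandwidth passes it.

\medskip
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Upper bounds are in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

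\section{Related Work}\label{sec:related}

\subsection{Spectral algorithms under misspecification}

Optimal rates under polynomial eigenvalue decay are due to \citet{CDV}, \citet{FS} and \citet{ZLL}, among others. For filters and saturation see \citet{BPR} and \citet{LZL}. The sufficient condition of \citet{ZLL} says in effect that the maximal leverage at the optimal $\lambda$ is much smaller than $n$. Our condition $m>m_*$ has the same meaning, and we prove that the threshold is sharp for each of our kernels.

Gaussian kernels with a shrinking bandwidth give nearly optimal rates \citep{ES,HS}. For a fixed bandwidth, the closest works are \citet{LR} and \citet{DL}. The latter treat ridge regression on the cube with our design assumption and obtain the rate $n^{-m/(m+2d)}$. They use the leverage bound $(\log(1/\lambda))^{2d}$ of \citet{DPi}. In two-sample testing, \citet{HagS} reach Sobolev rates with fixed kernels of finite smoothness, but shrink the bandwidth of the Gaussian kernel. \citet{KO} discuss other drawbacks of the Gaussian kernel. The change in eigenvalue asymptotics between subexponential and superexponential spectral densities goes back to \citet{Widom}, and our resolution parameter reflects it.

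\subsection{Stability of polynomial least squares}

\citet{CDL} showed that least squares from random points is stable once $n$ exceeds the maximum of the inverse Christoffel function by a logarithmic factor. For polynomials this maximum depends on the boundary of the domain \citep{DPr,DC}. \citet{PBV} interpret kernel leverage scores as regularized Christoffel functions. Converse results on an interval are due to \citet{PTK} for equispaced points and to \citet{XZ} for random points. Our lower bound is a Runge phenomenon of this kind. It must hold in the presence of regularization, for an arbitrary filter, and on domains whose Christoffel function is not known.

Several tools are borrowed. Taking powers of a polynomial is a standard device in Nikol'skii inequalities \citep[Corollary~2.4]{DPr}. Lemma~\ref{lem:sampling} is a sampling inequality in the manner of \citet{MN} and \citet{RZ}. Lemma~\ref{lem:synthesis} builds superoscillating functions \citep{Berry} by means of the arcsine map of \citet{KT}.

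\section{Preliminaries}\label{sec:prelim}

\subsection{Background and notation}

Let $\X\subset\R^d$ be the closure of a bounded Lipschitz domain. We observe i.i.d.\ pairs $(x_i,y_i)$, $i\le n$, with $x_i\sim P_X$ and $y_i=f^*(x_i)+\epsilon_i$. We write $\|\cdot\|_2$ for the norm of $L^2(P_X)$, $\|\cdot\|_n$ for its empirical version, and $\|\cdot\|_\infty$ for the supremum over $\X$. The space $H^m$ consists of the restrictions to $\X$ of functions in $H^m(\R^d)$, with the quotient norm, and $H^m(R)$ is its ball of radius $R$. Euclidean balls $B(x,r)$ are closed. For real $j\ge0$, $\Pol_j$ denotes the polynomials of total degree at most $j$.

\begin{assumption}[Design]\label{as:design}
$P_X$ has a density on $\X$ that is bounded above and bounded away from zero.
\end{assumption}

\begin{assumption}[Smoothness and noise]\label{as:model}
$f^*\in H^m(R)$ for some $m>0$, $\E[\epsilon\mid x]=0$, and $\E[\epsilon^4\mid x]\le\sigma^4$.
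\end{assumption}

With Gaussian noise, the minimax rate for the squared $L^2$ error is $n^{-2m/(2m+d)}$ \citep{Stone}. An estimator \emph{attains} this rate if its squared error is $O_{\PP}(n^{-2m/(2m+d)})$ uniformly over $H^m(R)$.

\subsection{Infinitely smooth kernels}

\begin{assumption}[Kernel]\label{as:kernel}
$K(x,x')=(2\pi)^{-d}\int e^{i\xi\cdot(x-x')}S(\xi)\,d\xi$, where $S$ is even and $S(\xi)\asymp e^{-2\omega(|\xi|)}$. The function $\omega$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, and
\[
J(t):=t\,\omega'(t)
\]
is nonnegative, nondecreasing and unbounded.
\end{assumption}

One may read $J(t)$ as the Sobolev order of the kernel at frequency $t$. For a Mat\'ern kernel it increases to a finite limit. The Gaussian kernel $\exp(-|x-x'|^2/2h^2)$ has $\omega(t)=h^2t^2/4$. The assumption also holds for $S(\xi)\asymp\exp(-|\xi|^a)$ with any $a>0$. The case $a=1$ includes the inverse multiquadric $(1+|x-x'|^2)^{-(d+1)/2}$.

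Let $\HH$ be the RKHS of $K$ on $\X$. Then $\|g\|_\HH^2$ is the minimum of $(2\pi)^{-d}\int|\widehat G|^2/S$ over the continuous extensions $G\in L^2(\R^d)$ of $g$ \citep[Chapter~10]{Wendland}.

\subsection{Spectral algorithms}

Let $Z:\HH\to(\R^n,\|\cdot\|_n)$ be the sampling operator, $Zg=(g(x_i))_{i\le n}$. Put $T_n=Z^*Z$ and $T=\E T_n$, so that $\langle g,T_ng\rangle_\HH=\|g\|_n^2$ and $\langle g,Tg\rangle_\HH=\|g\|_2^2$. The eigenvalues of $T$ are $s_1\ge s_2\ge\cdots$, with eigenfunctions $e_i$ normalized in $L^2(P_X)$.

\begin{definition}[Filter and spectral algorithm]\label{def:filter}
A filter is a family of measurable functions $\phi_\lambda$ on $[0,K(0,0)]$, $0<\lambda\le1$, such that for some $E\ge1$ and $\tau>0$,
\[
|\phi_\lambda(z)|\le\frac{E}{z+\lambda},\qquad
|\psi_\lambda(z)|\le E\Big(\frac{\lambda}{z+\lambda}\Big)^{\tau},
\qquad\text{where }\psi_\lambda(z)=1-z\phi_\lambda(z).
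\]
The associated estimator is $\hat f_\lambda=\phi_\lambda(T_n)Z^*y$.
\end{definition}

Up to constants this is the usual definition of a filter of qualification $\tau$. It covers ridge regression, gradient descent, gradient flow and spectral cut-off. The qualification may be arbitrarily small, and the estimator is not clipped. From now on, Assumptions~\ref{as:design}--\ref{as:kernel} are in force and the filter is arbitrary.

\section{Spectral algorithms above the critical smoothness}\label{sec:upper}

\subsection{Warm-up: resolution and leverage}

We index the regularization parameter by a \emph{resolution} $k\ge1$. Define
\begin{equation}\label{eq:resolution}
\lambda_k=\max_{0<t\le k}\Big(\frac tk\Big)^{2k}e^{-2\omega(t)},\qquad
j_k=\min\{k,J(k)\},\qquad
\gamma=\limsup_{k\to\infty}\frac{\log j_k}{\log k}\in[0,1].
\end{equation}
For large $k$, $\lambda_k$ is continuous and decreases strictly to zero (Lemma~\ref{lem:scale}), so every small $\lambda$ has a unique resolution. For the Gaussian kernel and $k\ge2/h^2$, the maximum is at $t=\sqrt{2k}/h$, and
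\begin{equation}\label{eq:gauss}
\lambda_k=(eh^2k/2)^{-k},\qquad j_k=k,\qquad\gamma=1.
\end{equation}
Informally, at $\lambda=\lambda_k$ a spectral algorithm fits polynomials of degree $j_k$ on cells of size $j_k/k$.

The effective dimension and the maximal leverage are
\[
\N(\lambda)=\tr\big(T(T+\lambda)^{-1}\big),\qquad
\N_\infty(\lambda)=\sup_{x\in\X}\|(T+\lambda)^{-1/2}K(x,\cdot)\|_\HH^2
=\sup_{0\ne g\in\HH}\frac{\|g\|_\infty^2}{\|g\|_2^2+\lambda\|g\|_\HH^2}.
\]

\begin{definition}[Critical smoothness]
\begin{equation}\label{eq:nu}
\nu=\limsup_{k\to\infty}\frac{\log\N_\infty(\lambda_k)}{\log k},\qquad m_*=\frac{\nu-d}{2}.
\end{equation}
\end{definition}

By Assumption~\ref{as:design}, $m_*$ depends only on $K$ and $\X$. We say that $\X$ satisfies the \emph{ball condition} if it is a union of closed balls of one fixed radius. This holds if the boundary is $C^{1,1}$. We say that $\X$ \emph{has a corner} if, in a neighbourhood of some $x_0\in\X$, it is contained in $x_0+A[0,\infty)^d$ for an invertible matrix $A$. Every polytope has a corner.

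\begin{theorem}[Value of the Critical Smoothness]\label{thm:critical}
We have $\N(\lambda_k)\asymp k^d$ as $k\to\infty$, and
\[
\frac\gamma2\le m_*\le\frac{\gamma d}{2}.
\]
Under the ball condition $m_*=\gamma/2$. If $\X$ has a corner then $m_*=\gamma d/2$. In these two cases, the upper limit in \eqref{eq:nu} is a limit whenever the one in \eqref{eq:resolution} is.
\end{theorem}

\subsection{Optimal convergence rates}

Constants $c,C>0$ may depend on $\X$, the density bounds, $K$, $m$, $E$, $\tau$ and fixed exponents such as $\delta$. They do not depend on $n$, $k$, $R$, $\sigma$ or $f^*$.

\begin{theorem}[Non-Adaptive Rate]\label{thm:upper}
Let $\delta>0$. For all large $n$ and each $k\in[n^\delta,n^{1/\nu-\delta}]$, with probability at least $1-n^{-c}$,
\begin{equation}\label{eq:upper}
\|\hat f_{\lambda_k}-f^*\|_2^2\le C\Big(R^2k^{-2m}+\sigma^2\frac{k^d}{n}\Big).
\end{equation}
In particular:
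\begin{enumerate}
\item If $m>m_*$ and $k\asymp n^{1/(2m+d)}$, the bound is of order $(R^2+\sigma^2)\,n^{-\frac{2m}{2m+d}}$.
\item If $m\le m_*$, $\delta$ is small and $k=n^{1/\nu-\delta}$, it is at most $C(R^2+\sigma^2)\,n^{-\frac{2m}{2m_*+d}+2m\delta}$.
\end{enumerate}
\end{theorem}

To adapt to $m$ we use hold-out validation, as do \citet{SC} and \citet{LR}. A validation sample can miss a boundary spike, so we restrict the candidates. Let $\N_\infty^0$ be the maximal leverage for the uniform distribution on $\X$, which involves no unknown quantity. Set
\[
\mathcal K=\big\{k\in\{1,2,4,\dots\}:\ k\le n,\ \lambda_k\le1,\ \N^0_\infty(\lambda_k/n)\le n/\log^2n\big\}.
\]
Compute $\hat f_{\lambda_k}$, $k\in\mathcal K$, from the first $\lfloor n/2\rfloor$ observations. Let $\hat f$ be a candidate with the smallest squared prediction error on the remaining ones.

\begin{theorem}[Adaptive Rate]\label{thm:adaptive}
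For every $m>m_*$ and all large $n$, with probability at least $1-n^{-c}$,
\[
\|\hat f-f^*\|_2^2\le C(R^2+\sigma^2)\,n^{-\frac{2m}{2m+d}}.
\]
\end{theorem}

\subsection{Discussion}

Since $m_*\le d/2$, these theorems cover the whole range of smoothness in \citet{LR}, for every kernel in our class. The bounds carry no confidence factor, and adaptation needs no upper bound on $m$. When $m_*<m\le d/2$, the target may be unbounded. Saturation is absent because $\lambda_k$ decreases faster than any power of $k$. A factor $(\lambda_k/\lambda_{k'})^\tau$ therefore suppresses the bias from a coarser resolution $k'$, however small $\tau$ is. Table~\ref{tab} compares the results for fixed kernels.

\begin{table}[ht]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|l|}
\hline
Source & Kernel & Setting & Rate & Regularization\\
\hline
\citet{DL} & Gaussian & cube, ridge only & $n^{-\frac{m}{m+2d}}$ & $\log\frac1\lambda=n^{\frac{2}{m+2d}}$\\
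\citet{LR} & Gaussian & $m>d/2$, see caption & $n^{-\frac{2m}{2m+d}}$ & $\log\frac1\lambda\asymp n^{\frac2{2m+d}}$\\
\hline
Theorem~\ref{thm:upper} & Gaussian & Lipschitz, $m>d/2$ & $n^{-\frac{2m}{2m+d}}$ & $\log\frac1\lambda\asymp n^{\frac1{2m+d}}\log n$\\
Theorem~\ref{thm:upper} & Gaussian & smooth, $m>1/2$ & $n^{-\frac{2m}{2m+d}}$ & the same\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & Gaussian & polytope, $m<d/2$ & $n^{-\frac md+o(1)}$ & best possible\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & Gaussian & smooth, $m<1/2$ & $n^{-\frac{2m}{d+1}+o(1)}$ & best possible\\
Corollary~\ref{cor:universal} & \eqref{eq:mixture} & Lipschitz, $m>0$ & $n^{-\frac{2m}{2m+d}}$ & $\lambda_k$ with $k\asymp n^{\frac1{2m+d}}$\\
\hline
\end{tabular}
\caption{Squared $L^2$ error over $H^m(R)$. The second row is reported as stated by its authors, under their eigenfunction condition; see Section~\ref{sec:disc2}.}\label{tab}
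\end{table}

\section{Sharpness of the critical smoothness}\label{sec:lower}

\subsection{Lower bounds}

In this section the noise is $N(0,\sigma^2)$, $\sigma>0$, and independent of the design. Write
\[
\Risk_\lambda(f^*)=\E\big[\|\hat f_\lambda-f^*\|_2^2\ \big|\ x_1,\dots,x_n\big].
\]

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0<m<m_*$ and $\delta>0$. For infinitely many $n$ there is a smooth function $f^*\in H^m(R)$, depending on $n$ but not on the design, such that with probability at least $1-n^{-c}$,
\[
\inf_{0<\lambda\le1}\Risk_\lambda(f^*)\ge cR^2\,n^{-\frac{2m}{2m_*+d}-2m\delta}.
\]
On the same event, $\Risk_{\lambda_k}(f)\ge\sigma^2n$ for every target $f$ and every $k\ge n^{1/\nu+\delta}$. If the upper limit in \eqref{eq:nu} is a limit, these statements hold for all large $n$.
\end{theorem}

The last sentence applies to the Gaussian kernel on smooth domains and on polytopes. The next result shows that the tuning in Theorem~\ref{thm:upper} is the only one possible.

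\begin{theorem}[Necessary Regularization]\label{thm:tuning}
Let $0<\delta<1/\nu$. For all large $n$, with probability at least $1-1/n$,
\begin{equation}\label{eq:varlower}
\Risk_{\lambda_k}(f)\ge c\,\sigma^2\,\frac{\min\{k,n^{1/\nu-\delta}\}^d}{n}
\qquad\text{for every target $f$ and all $k\ge C$.}
\end{equation}
If $m>m_*$, a deterministic sequence $\lambda(n)$ attains the minimax rate if and only if $\lambda(n)=\lambda_{k(n)}$ for large $n$, with $k(n)\asymp n^{1/(2m+d)}$. For the Gaussian kernel this means
\[
\log(1/\lambda(n))\asymp n^{\frac1{2m+d}}\log n .
\]
\end{theorem}

\begin{remark}\label{rem:smallball}
These bounds pass from the risk to the error itself. By Lemma~\ref{lem:smallball}, given the design, $\|\hat f_\lambda-f^*\|_2^2>\theta\,\Risk_\lambda(f^*)$ with probability at least $1-\sqrt{e\theta}$. Take $\theta=n^{-\delta}$ and use a union bound. It follows that the exponent in Theorem~\ref{thm:lower} cannot be improved by any rule that uses the responses to select among $n^{o(1)}$ values of $\lambda$, even if those values depend on the design.
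\end{remark}

\begin{corollary}[Kernels Optimal for All $m$]\label{cor:universal}
Fix any domain, design and filter as above. The spectral algorithm attains the minimax rate for every $m>0$, with suitable deterministic $\lambda(n)$, if and only if $\log\omega(t)=o(\log t)$ as $t\to\infty$. This condition and Assumption~\ref{as:kernel} hold for
\begin{equation}\label{eq:mixture}
K(x,x')=\E\exp\big(-\tfrac12e^{2\zeta}|x-x'|^2\big),\qquad\zeta\sim N(0,1).
\end{equation}
\end{corollary}

For this kernel, the estimator of Theorem~\ref{thm:adaptive} is minimax optimal for all $m>0$ at once.

\subsection{Discussion}\label{sec:disc2}

Consider the Gaussian kernel under Assumption~\ref{as:design}, with $m>d/2$. By \eqref{eq:gauss}, the choice $\log(1/\lambda)\asymp n^{2/(2m+d)}$ of \citet{LR} has resolution $k\asymp n^{2/(2m+d)}/\log n$. By \eqref{eq:varlower} and Remark~\ref{rem:smallball}, its error exceeds the minimax rate by a power of $n$, for every target.

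Their Assumption~3 does not exclude this situation. Part (a) of it, $\N_\infty\lesssim\N$, always fails here, because \eqref{eq:sandwich} and \eqref{eq:Gamma} below give $\N_\infty(\lambda_k)\gtrsim k^{d+1}$. Part (b), however, is met if $d\ge3$ and $\|e_i\|_\infty^2\lesssim i^2$. Lemma~\ref{lem:dimension} gives $s_i\ge\lambda_k$ for some $k\asymp i^{1/d}$, so indeed $\|e_i\|_\infty^2\le2\N_\infty(s_i)\lesssim k^{2d}\asymp i^2$.

The regularization parameter in their Theorem~1 therefore has to be changed. Their proof uses the bound $s_i\lesssim e^{-ci^2}$, whereas Lemma~\ref{lem:dimension} and \eqref{eq:gauss} give $\log(1/s_i)\asymp i^{1/d}\log i$. Their central claim, that a fixed Gaussian kernel removes saturation, is confirmed by Theorem~\ref{thm:upper}.

\section{Conclusion}\label{sec:conclusion}

An infinitely smooth kernel removes saturation for smooth targets, but it can make the estimator unstable near the boundary at the resolutions that rough targets need. The critical smoothness $m_*$ marks where this begins to cost a power of $n$. Spectral decay faster than every power and slower than every stretched exponential avoids both problems.

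For $m\le m_*$ we have determined the rate only up to a factor $n^{o(1)}$. In particular, we do not decide whether the exact minimax rate is attained at $m=m_*$. Our lower bound concerns the estimators of Definition~\ref{def:filter}. It does not cover clipping, or a choice of $\lambda$ from a continuum based on the responses.

\appendix

\section{Proofs of the Upper Bounds}

Decreasing $\tau$ if necessary, we assume $\tau\le1/2$. Note that $j_k$ is nondecreasing and tends to infinity. We fix a constant $k_0$ with
\[
j_{k_0}\ge d,\qquad 2\tau j_{k_0}\ge m+1,\qquad 4^{\tau j_{k_0}}\ge2E,\qquad\lambda_{k_0}\le1,
\]
and enlarge it finitely many times below. We write $\|g\|_{n,\mu}^2=\|g\|_n^2+\mu\|g\|_\HH^2$ and $\sinc z=(\sin z)/z$. The \emph{spectrum} of a function is the support of its Fourier transform. Let $\Stab_\lambda$ be the event that
\begin{equation}\label{eq:stable}
\big|\|g\|_n^2-\|g\|_2^2\big|\le\tfrac12\big(\|g\|_2^2+\lambda\|g\|_\HH^2\big)\qquad\text{for all }g\in\HH .
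\end{equation}
Clearly $\Stab_\lambda\subset\Stab_\mu$ for $\mu\ge\lambda$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\lambda=\lambda_k$. Since $\N_\infty\ge\N$, Lemma~\ref{lem:dimension} gives $\nu\ge d$, so $k^d/n\le n^{-d\delta}$. By \eqref{eq:nu}, $\N_\infty(\lambda)\le n^{1-\nu\delta/2}$ for large $n$. Hence $\PP(\Stab_\lambda)\ge1-1/n$ by Lemma~\ref{lem:stability}.

Let $k^{(i)}=2^{-i}k$ for $0\le i\le I$, where $I$ is the last index with $k^{(I)}\ge k_0$. Let $\mu_i=\lambda_{k^{(i)}}$, and let $g_i$ be the approximation of $f^*$ at resolution $k^{(i)}$ from Lemma~\ref{lem:approx}. Summing the failure probabilities in that lemma shows that, outside an event of probability $C(k^d/n)^\beta$,
\begin{equation}\label{eq:levels}
\|f^*-g_i\|_2^2+\|f^*-g_i\|_n^2+\mu_i\|g_i\|_\HH^2\le CR^2\,4^{im}k^{-2m}\qquad(0\le i\le I).
\end{equation}
With $v_0=((f^*-g_0)(x_i))_{i\le n}$ we have
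\[
\hat f_\lambda-g_0=\phi_\lambda(T_n)Z^*\epsilon+\phi_\lambda(T_n)Z^*v_0-\psi_\lambda(T_n)g_0 .
\]

\emph{The first two terms.} The matrix $W=Z(T_n+\lambda)^{-1}Z^*$ satisfies $0\preceq W\preceq\mathrm{Id}$, and $\tr W\le Ck^d$ by Lemma~\ref{lem:dimension}. For every $v\in\R^n$ and every $\lambda\le1$, the bound on $\phi_\lambda$ gives
\begin{equation}\label{eq:filterbound}
\|\phi_\lambda(T_n)Z^*v\|_{n,\lambda}^2\le E^2\,\frac{v^\top Wv}{n}\le E^2\|v\|_n^2 .
\end{equation}
For $v=v_0$ this is at most $CR^2k^{-2m}$. Given the design, $\epsilon^\top W\epsilon$ has mean at most $\sigma^2\tr W$ and variance at most $2\sigma^4\tr W^2\le2\sigma^4\tr W$. By Chebyshev's inequality it is at most $C\sigma^2k^d$, except with probability $Ck^{-d}$.

\emph{The third term.} Write $g_0=\sum_{i\le I}u_i$, where $u_i=g_i-g_{i+1}$ for $i<I$ and $u_I=g_I$. Then
\[
\|u_i\|_{n,\mu_i}\le CR\,2^{im}k^{-m}.
\]
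For $i<I$ this follows from \eqref{eq:levels} and $\mu_i\le\mu_{i+1}$. For $i=I$ it holds because $k^{(I)}<2k_0$, so that $\|g_I\|_\infty\le C\|g_I\|_\HH\le CR$. For $\mu\ge\lambda$,
\[
(z+\lambda)\psi_\lambda(z)^2\le E^2\lambda^{2\tau}(z+\lambda)^{1-2\tau}\le E^2(\lambda/\mu)^{2\tau}(z+\mu).
\]
By Lemma~\ref{lem:scale}, $(\lambda/\mu_i)^\tau\le2^{-2\tau ij_{k_0}}\le2^{-(m+1)i}$. Therefore
\[
\|\psi_\lambda(T_n)g_0\|_{n,\lambda}\le E\sum_{i\le I}(\lambda/\mu_i)^\tau\|u_i\|_{n,\mu_i}\le CRk^{-m}.
\]

On $\Stab_\lambda$ we have $\|\hat f_\lambda-g_0\|_2^2\le2\|\hat f_\lambda-g_0\|_{n,\lambda}^2$. Together with \eqref{eq:levels}, this proves \eqref{eq:upper}. The first special case is admissible because $m>m_*$ means $1/(2m+d)<1/\nu$. In the second, $k^{2m+d}\le k^\nu\le n$, so $k^d/n\le k^{-2m}$.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Let $\Delta=(R^2+\sigma^2)n^{-2m/(2m+d)}$, and let $k_*$ be the largest power of two not exceeding $n^{1/(2m+d)}$. By Lemma~\ref{lem:scale}, $\lambda_{k_*}/n\ge\lambda_{bk_*}$ with $b=n^{1/(2j_{k_*})}=n^{o(1)}$. Since $\N^0_\infty\asymp\N_\infty$, we get $\N_\infty^0(\lambda_{k_*}/n)\le n^{\nu/(2m+d)+o(1)}$. Hence $k_*\in\mathcal K$ for large $n$.

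Put $\mu=\min_{k\in\mathcal K}\lambda_k/n$. Write $\hat f_k$ for the candidates, $\|\cdot\|_{\rm val}$ for the empirical norm of the validation sample, and $g$ for the approximation of $f^*$ at resolution $k_*$. Each of the following statements fails with probability at most $Cn^{-c}$.
\begin{enumerate}
\item $\|\hat f_{k_*}-f^*\|_2^2\le C\Delta$. This is Theorem~\ref{thm:upper}.
\item $\|g-f^*\|_2^2+\|g-f^*\|_{\rm val}^2+\mu\|g\|_\HH^2\le C\Delta$. This is Lemma~\ref{lem:approx}.
\item The validation sample satisfies $\Stab_\mu$. This is Lemma~\ref{lem:stability}.
\item $\mu\|\hat f_k\|_\HH^2\le E^2\Delta$ for all $k\in\mathcal K$. By Markov's inequality, the mean square of the training responses is at most $n\Delta$, and \eqref{eq:filterbound} applies.
\item $|\langle\epsilon,\hat f_k-\hat f_{k_*}\rangle_{\rm val}|\le\Delta^{1/2}\|\hat f_k-\hat f_{k_*}\|_{\rm val}$ for all $k\in\mathcal K$. Condition on the training sample and the validation inputs. Chebyshev's inequality bounds the failure probability by $C|\mathcal K|\sigma^2/(n\Delta)$, and $|\mathcal K|\le C\log n$.
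\end{enumerate}
Apply statement 3 to $\hat f_k-g$, and use statements 2 and 4. This gives
\[
\|\hat f_k-f^*\|_2^2+\Delta\asymp\|\hat f_k-f^*\|_{\rm val}^2+\Delta\qquad\text{uniformly in }k\in\mathcal K .
\]
Let $a=\|\hat f-f^*\|_{\rm val}$ and $a_*=\|\hat f_{k_*}-f^*\|_{\rm val}$. The definition of $\hat f$ and statement 5 give $a^2-a_*^2\le2\Delta^{1/2}(a+a_*)$, so $a\le a_*+2\Delta^{1/2}$. By statement 1 and the last display, $a_*^2\le C\Delta$. Hence $a^2\le C\Delta$, and the same display gives $\|\hat f-f^*\|_2^2\le C\Delta$.\qed

\subsection{Supporting Lemmas}

Since $J$ is nondecreasing, $\omega$ is a convex function of $\log t$, and
\begin{equation}\label{eq:tangent}
\omega(t')\ge\omega(t)+J(t)\log(t'/t)\qquad(t,t'>0).
\end{equation}

\begin{lemma}\label{lem:scale}
The function $k\mapsto\lambda_k$ is continuous. For all $k\ge1$, $t>0$ and $b\ge1$,
\[
e^{-2\omega(t)}\le\lambda_k(k/t)^{2j_k}\qquad\text{and}\qquad\lambda_{bk}\le b^{-2j_k}\lambda_k .
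\]
\end{lemma}

\begin{proof}
Continuity follows from $\lambda_k=\max_{0\le u\le1}u^{2k}e^{-2\omega(uk)}$. If $J(k)\le k$, the first inequality follows from \eqref{eq:tangent} at the point $k$ and from $\lambda_k\ge e^{-2\omega(k)}$. If $J(k)>k$, the function $t^{2k}e^{-2\omega(t)}$ decreases on $[k,\infty)$. The maximum in \eqref{eq:resolution} is then a maximum over all $t>0$, which is the first inequality with $j_k=k$. Finally, for $t\le bk$,
\[
\Big(\frac t{bk}\Big)^{2bk}e^{-2\omega(t)}\le\Big(\frac t{bk}\Big)^{2j_k}\lambda_k\Big(\frac kt\Big)^{2j_k}=b^{-2j_k}\lambda_k .\qedhere
\]
\end{proof}

\begin{lemma}[Local polynomials]\label{lem:local}
Let $k\ge k_0$, $j=j_k$, $b\ge1$ and $x_0\in\R^d$. There is a bounded linear map $g\mapsto p_g$ from $\HH$ to $\Pol_j$ such that
\[
|g(x)-p_g(x)|^2\le C(bk)^d\,b^{-2j}\,\lambda_k\|g\|_\HH^2\qquad\text{for }x\in\X\cap B\big(x_0,j/(ebk)\big).
\]
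The constant $C$ does not depend on $b$ or $x_0$.
\end{lemma}

\begin{proof}
Let $G$ be the extension of $g$ of minimal norm, let $a=\lceil j\rceil$, and set
\[
p_g(x)=(2\pi)^{-d}\int_{|\xi|\le bk}\widehat G(\xi)e^{i\xi\cdot x_0}\sum_{l<a}\frac{(i\xi\cdot(x-x_0))^l}{l!}\,d\xi .
\]
For $|\xi|\le bk$, the Taylor remainder of the exponential is at most $(e|\xi||x-x_0|/a)^a\le(|\xi|/(bk))^j$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:scale} give
\[
|g(x)-p_g(x)|^2\le C\|g\|_\HH^2\int\min\Big\{1,\frac{|\xi|}{bk}\Big\}^{2j}S(\xi)\,d\xi
\le C\|g\|_\HH^2\,\lambda_kb^{-2j}\int\min\Big\{1,\frac{bk}{|\xi|}\Big\}^{2j}d\xi .
\]
The last integral is at most $C(bk)^d$ because $j\ge d$.
\end{proof}

The next lemma goes in the opposite direction. For the Gaussian kernel, it reproduces frequencies of order $k$ on $\X$ using only frequencies of order $\sqrt k$.

\begin{lemma}[Synthesis]\label{lem:synthesis}
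There is $c_0\in(0,1)$ with the following property. For $k\ge k_0$ there is a linear map $\mathcal E_k$ into $\HH$, defined on the real $F\in L^2(\R^d)$ with spectrum in $B(0,c_0k)$, such that
\[
\|\mathcal E_kF-F\|_\infty^2+\lambda_k\|\mathcal E_kF\|_\HH^2
\le C\int\big(e^{2\omega(|\xi|)-2\omega(c_0k)}+e^{-k/2}\big)|\widehat F(\xi)|^2\,d\xi .
\]
\end{lemma}

\begin{proof}
Choose $D\ge1$ with $\X\subset[-D,D]^d$, and put $c_0=1/(24\sqrt d\,D)$. Let $t$ attain the maximum in \eqref{eq:resolution}. We have $t\ge1$ once $k>J(1)$. If $t\ge c_0k$, then $\lambda_k\le e^{-2\omega(c_0k)}$, and we take $\mathcal E_kF=F|_\X$.

Suppose $t<c_0k$. Put $q=\lfloor k/2\rfloor\ge k/4$ and $s=t/(2q)$. Then $t/k\le3Ds\le1/4$. Let
\[
w(z)=\prod_{i=1}^d\sinc\frac{z_i}{6\sqrt d\,D}.
\]
This function is in $L^2(\R^d)$, is bounded by one on $\R^d$, and has spectrum in $B(0,1/2)$. On the complex polydisc $|z|_\infty\le6D$ we have $|w|\ge2^{-d}$. On the same polydisc, Fourier inversion gives $|F(z)|\le Ck^{d/2}e^{k/4}\|F\|_{L^2(\R^d)}$.

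The map $z(y)=(s^{-1}\arcsin(sy_i))_{i\le d}$ is holomorphic near the polydisc $|y|_\infty\le3D$ and sends it into $\{|z|_\infty\le6D\}$. So $\Phi(y)=F(z(y))/w(z(y))$ is holomorphic there and bounded by
\[
M=Ck^{d/2}e^{k/4}\|F\|_{L^2(\R^d)}.
\]
Expand $\Phi=\sum_l\Phi_l$ in homogeneous polynomials, which have real coefficients. Cauchy's estimate on complex lines through the origin gives $|\Phi_l(y)|\le M(|y|_\infty/3D)^l$ for all $y$. Define
\[
G(x)=w(x)\sum_{l\le q}\Phi_l(y(x)),\qquad y(x)=\big(s^{-1}\sin(sx_i)\big)_{i\le d},\qquad\mathcal E_kF=G|_\X .
\]
For $x\in\X$ we have $|y(x)|_\infty\le D$ and $z(y(x))=x$. Since $\log3>1$,
\[
|G(x)-F(x)|\le M3^{-q}\le Ce^{-k/4}\|F\|_{L^2(\R^d)}.
\]
On $\R^d$, the sum in the definition of $G$ is a trigonometric polynomial whose frequencies have length at most $qs=t/2$. It is bounded by $2M(3Ds)^{-q}\le2M(k/t)^{k/2}$. Thus $G$ has spectrum in $B(0,t)$, and
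\[
\lambda_k\|\mathcal E_kF\|_\HH^2\le C(t/k)^{2k}\|G\|_{L^2(\R^d)}^2\le CM^2(t/k)^k\le CM^2\,24^{-k}\le Ce^{-k/2}\|F\|_{L^2(\R^d)}^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
Let $m>0$, $\beta=\min\{1,m/d\}$ and $k\ge k_0$. There is a linear map $f\mapsto g$ from $H^m$ to $\HH$ such that, for $f\in H^m(R)$,
\[
\|f-g\|_2^2+\lambda_k\|g\|_\HH^2\le CR^2k^{-2m},\qquad
\PP\big(\|f-g\|_n^2>CR^2k^{-2m}\big)\le C(k^d/n)^\beta .
\]
\end{lemma}

\begin{proof}
Let $\tilde f\in H^m(\R^d)$ be the extension of $f$ of minimal norm. Let $F$ be its Fourier truncation to $B(0,c_0k)$, and put $g=\mathcal E_kF$. Choose $t_m$ with $J(t_m)\ge m$. Applying \eqref{eq:tangent} at $\max\{t,t_m\}$ gives
\[
e^{\omega(t)-\omega(c_0k)}\le C\big((1+t)/k\big)^m\qquad(0\le t\le c_0k);
\]
this is trivial if $c_0k<t_m$. By Lemma~\ref{lem:synthesis}, $\|g-F\|_\infty^2+\lambda_k\|g\|_\HH^2\le CR^2k^{-2m}$. Moreover $\|\tilde f-F\|_{H^a(\R^d)}\le CRk^{a-m}$ for $0\le a\le m$. The case $a=0$ proves the first claim.

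Now take $a=d\beta/(2+2\beta)$, so that $H^a(\R^d)\subset L^{2+2\beta}(\R^d)$. The variables $U_i=(f-g)(x_i)^2k^{2m}/R^2$ then satisfy $\E U_i\le C$ and $\E U_i^{1+\beta}\le Ck^{d\beta}$. The inequality of \citet{vBE} states that $\E|\sum Y_i|^p\le2\sum\E|Y_i|^p$ for independent centred $Y_i$ and $1\le p\le2$. Hence
\[
\E\Big|\frac1n\sum_i(U_i-\E U_i)\Big|^{1+\beta}\le C(k^d/n)^\beta,
\]
and Markov's inequality proves the second claim.
\end{proof}

We shall use the following bumps. Fix a cube in the interior of $\X$ and cut it into $l^d$ equal subcubes. Let $\chi_1,\dots,\chi_{l^d}$ be rescaled copies of one smooth function of supremum norm one, each supported inside its own subcube. Then
\begin{equation}\label{eq:bumps}
\|\chi_i\|_2^2\asymp l^{-d},\qquad\|f\|_{H^m}\le Cl^m\|f\|_2\quad\text{for }f\in\operatorname{span}\{\chi_i\}.
\end{equation}
The second bound is clear for integer $m$. It follows for all $m$ from H\"older's inequality on the Fourier side.

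\begin{lemma}[Dimension]\label{lem:dimension}
Let $k\ge k_0$. Then $\N(\lambda_k)\le Ck^d$, and $\tr(T_n(T_n+\lambda_k)^{-1})\le Ck^d$ for every design. There is a subspace $\mathcal G_k\subset\HH$ of dimension at least $ck^d$ on which $\|g\|_2^2\ge4\lambda_k\|g\|_\HH^2$. Consequently $\N(\lambda_k)\asymp\#\{i:s_i\ge\lambda_k\}\asymp k^d$.
\end{lemma}

\begin{proof}
Cover $\X$ by at most $C(k/j_k)^d$ balls of radius $j_k/(ek)$, and apply Lemma~\ref{lem:local} with $b=1$ in each. The functions all of whose local polynomials vanish form a closed subspace $\HH_0$ of codimension at most $Ck^d$. On it, $\|g\|_\infty^2\le Ck^d\lambda_k\|g\|_\HH^2$. So an orthonormal basis $(g_i)$ of $\HH_0$ satisfies $\sum_ig_i(x)^2\le Ck^d\lambda_k$ for all $x\in\X$. Computing the trace in a basis adapted to $\HH_0\oplus\HH_0^\perp$ gives
\[
\N(\lambda_k)\le\dim\HH_0^\perp+\lambda_k^{-1}\sum_i\|g_i\|_2^2\le Ck^d .
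\]
The same argument applies to $T_n$, with $\|\cdot\|_n$ in place of $\|\cdot\|_2$.

Next, apply Lemma~\ref{lem:approx} with $m=1$ to the span of the bumps, with $l=\lfloor\theta k\rfloor$. By \eqref{eq:bumps}, if the constant $\theta$ is small then $\|f-g\|_2+\lambda_k^{1/2}\|g\|_\HH\le\|f\|_2/3$ on this span. So $f\mapsto g$ is injective there, and $\|g\|_2\ge2\lambda_k^{1/2}\|g\|_\HH$. Let $\mathcal G_k$ be the image. The last claim follows from the min--max principle and from $\#\{i:s_i\ge\lambda\}\le2\N(\lambda)$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
If $\lambda\le1$ and $\N_\infty(\lambda)\le Cn/\log^2n$, then $\PP(\Stab_\lambda)\ge1-1/n$ for large $n$.
\end{lemma}

\begin{proof}
We use the operator Bernstein inequality \citep{Tropp,Minsker}. If $A_i$ are i.i.d.\ centred self-adjoint Hilbert--Schmidt operators with $\|A_i\|\le L$ and $\E A_i^2\preceq V$, then, with absolute constants,
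\[
\PP\Big(\Big\|\frac1n\sum_iA_i\Big\|>\frac12\Big)\le C\,\frac{\tr V}{\|V\|}\exp\Big(-\frac{cn}{\|V\|+L}\Big).
\]
Take $A_i=(T+\lambda)^{-1/2}\big(K(x_i,\cdot)\otimes K(x_i,\cdot)-T\big)(T+\lambda)^{-1/2}$, $L=\N_\infty(\lambda)$ and $V=L\,T(T+\lambda)^{-1}$. Then $\tr V/\|V\|\le C\N(\lambda)\le CL$. So $\Stab_\lambda$ fails with probability at most $Cn\exp(-c\log^2n)$.
\end{proof}

\section{Proofs for the Critical Smoothness and the Lower Bounds}

A Lipschitz domain satisfies a uniform interior cone condition. Hence there are $c_1\in(0,1/(2e)]$ and a nondegenerate parallelepiped $\Pi_0$ with the following property. For $x\in\X$ and $r\le c_1$, the set $\X\cap B(x,r)$ contains a congruent copy of $r\Pi_0$ with a vertex at $x$. In particular, it contains an axis-parallel cube of side $c_2r$. If $\X$ satisfies the ball condition or has a corner, we also take $c_1$ smaller than the radius of the balls or of the neighbourhood. Define
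\[
r_k=c_1\frac{j_k}{k},\qquad
\Gamma_k=\sup_{x\in\X}\ \sup_{0\ne p\in\Pol_{j_k}}\frac{p(x)^2}{\int_{\X\cap B(x,r_k)}p^2},
\]
where the integral is with respect to Lebesgue measure. We need three facts about polynomials.

\begin{enumerate}
\item[(P1)] \citep[Theorems~4.1 and~4.4]{DPr}. Let $\mathcal C_l(A,x)=\sup_{0\ne p\in\Pol_l}p(x)^2/\int_Ap^2$. For the unit ball, $\max_{x\in A}\mathcal C_l(A,x)\asymp l^{d+1}$, and $\mathcal C_l\asymp l^d$ at the centre. For the unit cube, $\max_{x\in A}\mathcal C_l(A,x)\asymp l^{2d}$, and this order is attained at each vertex.

\item[(P2)] There is $C_2\ge1$ such that, if $Q\subset B(x_0,r)$ is a cube of side $c_2r$, $j\ge1$ and $p\in\Pol_j$, then
\[
p(x)^2\le C_2^{\,j}\max\{1,|x-x_0|/r\}^{2j}\,r^{-d}\int_Qp^2\qquad(x\in\R^d).
\]
To see this, expand $p$ in the tensor Legendre basis of $Q$ and apply the Cauchy--Schwarz inequality. There are at most $(j+1)^d$ terms, and the Legendre polynomial of degree $l$ is bounded at $u\in\R$ by $(2\max\{1,|u|\})^l$.

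\item[(P3)] (\citealp[Lemma~1]{MN}; \citealp[Proposition~11.20]{Wendland}). There is an integer $a_d$ with the following property. Let $l\ge1$ be an integer, cut a cube $Q$ into $(a_d(l+1))^d$ equal subcubes, and let $Y$ contain one point from the interior of each. Then $\sup_Q|p|\le e^{2da_d(l+1)}\max_Y|p|$ for all $p\in\Pol_l$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:critical}}

The claim on $\N$ is in Lemma~\ref{lem:dimension}. We show that, for a constant $b_1$ and all large $k$,
\begin{equation}\label{eq:sandwich}
c\,\N_\infty(\lambda_k)\le\Gamma_k\le C\,\N_\infty(\lambda_{b_1k}).
\end{equation}
Let $g\in\HH$ and $x\in\X$. Lemma~\ref{lem:local} with $b=2$ gives $p\in\Pol_{j_k}$ with $|g-p|\le\eta$ on $\X\cap B(x,r_k)$, where $\eta^2=Ck^d4^{-j_k}\lambda_k\|g\|_\HH^2$. Hence
\[
g(x)^2\le2\eta^2+2p(x)^2\le2\eta^2+C\Gamma_k\big(\|g\|_2^2+r_k^d\eta^2\big)\le C\Gamma_k\big(\|g\|_2^2+\lambda_k\|g\|_\HH^2\big).
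\]
The last step uses $j^d4^{-j}\le C$ and the bound $\Gamma_k\ge ck^d$ from Lemma~\ref{lem:Gamma}. This is the left inequality in \eqref{eq:sandwich}.

For the right one, apply Lemma~\ref{lem:needle} with $q=1$ and $k'=b_1k$. Since $\Gamma_k\to\infty$, the resulting $u$ satisfies $u(x_0)\ge1/2$. It also satisfies $\|u\|_2^2+\lambda_{k'}\|u\|_\HH^2\le C/\Gamma_k$.

By \eqref{eq:sandwich}, $\log\N_\infty(\lambda_k)/\log k$ and $\log\Gamma_k/\log k$ have the same upper limit and the same lower limit. The theorem now follows from Lemma~\ref{lem:Gamma}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\hat s_i$ be the positive eigenvalues of $T_n$, with $\HH$-orthonormal eigenfunctions $\hat e_i$. Let $\bar f_\lambda$ be the estimator computed from noiseless responses. Given the design, $Z^*\epsilon$ has covariance $\sigma^2T_n/n$. Therefore
\[
\Risk_\lambda(f)=\|\bar f_\lambda-f\|_2^2+\frac{\sigma^2}{n}\sum_i\hat s_i\,\phi_\lambda(\hat s_i)^2\|\hat e_i\|_2^2 .
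\]
If $k\ge k_0$, $\lambda\le\lambda_{2k}$ and $z\ge\lambda_k$, then $|\psi_\lambda(z)|\le E4^{-\tau j_k}\le1/2$, so $z\phi_\lambda(z)\ge1/2$. Thus, for every target $f$,
\begin{equation}\label{eq:V}
\Risk_\lambda(f)\ge\frac{\sigma^2}{4n}V_k\quad\text{for all }\lambda\le\lambda_{2k},\qquad\text{where }
V_k=\sum_{i:\,\hat s_i\ge\lambda_k}\frac{\|\hat e_i\|_2^2}{\hat s_i}.
\end{equation}
The quantity $V_k$ involves neither the filter nor $\lambda$. Put $\bar k=n^{1/\nu+\delta}$. We show that $V$ is already very large at a resolution below $\bar k/2$.

\emph{Step 1: parameters.} Since $m_*>0$, we have $\nu>d$. Fix $\alpha>0$ so small that
\[
d(1+\alpha)<\nu-2\alpha\qquad\text{and}\qquad\frac{1+\alpha}{\nu-2\alpha}<\frac1\nu+\delta .
\]
By \eqref{eq:sandwich}, there are arbitrarily large $k$ with $\Gamma_k\ge k^{\nu-\alpha}$. For such $k$ put
\[
n=\lfloor k^{\nu-2\alpha}\rfloor,\qquad k'=k^{1+\alpha}.
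\]
If \eqref{eq:nu} is a limit, every large $k$ qualifies, so every large $n$ is obtained. Let $b_0$ be the constant of Lemma~\ref{lem:sampling}. For large $k$ we have $k'^{\,d}\le n^{1-c}$, so that lemma applies at resolution $k'$. We also have $2b_0k'\le\bar k$.

\emph{Step 2: a function that the sample does not see.} Take $x_0$ and $F$ from Lemma~\ref{lem:needle}. Then
\[
\E\sum_{i\le n}F(x_i)^2\le Cn/\Gamma_k\le Ck^{-\alpha}.
\]
So $\max_iF(x_i)^2\le k^{-\alpha/2}$, except with probability $Ck^{-\alpha/2}$. We work on the intersection of this event with the event of Lemma~\ref{lem:sampling}. It has probability at least $1-n^{-c}$.

Fix an integer $q\ge10\nu/\alpha$. Then $\|F^q\|_n^2\le n^{-5}$, while $F^q(x_0)=1$. Since $j_k\to\infty$, Lemma~\ref{lem:needle} provides, for large $k$, a function $u\in\HH$ with
\[
\|u-F^q\|_\infty^2+\lambda_{k'}\|u\|_\HH^2\le(b_qk^{-\alpha})^{2j_k}\le n^{-5}.
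\]
In particular, $u(x_0)\ge1/2$ and $\|u\|_n^2\le4n^{-5}$.

\emph{Step 3: regularization does not remove it.} Write $u=u^++u^-$, where $u^+$ is the $\HH$-orthogonal projection of $u$ onto the span of the $\hat e_i$ with $\hat s_i\ge\lambda_{b_0k'}$. Then $\|u^-\|_n^2\le\lambda_{b_0k'}\|u^-\|_\HH^2$. Lemma~\ref{lem:sampling} gives
\[
\|u^-\|_\infty^2\le n\lambda_{k'}\|u\|_\HH^2\le n^{-4},
\]
so $u^+(x_0)\ge1/4$. By \eqref{eq:sandwich} and \eqref{eq:Gamma}, $\N_\infty(\lambda_{k'})\le Ck'^{\,2d}\le Cn^2$. Hence
\[
\tfrac1{16}\le Cn^2\big(\|u^+\|_2^2+n^{-5}\big),\qquad\text{and so}\qquad\|u^+\|_2^2\ge cn^{-2}.
\]
Write $u^+=\sum a_i\hat e_i$. The triangle and Cauchy--Schwarz inequalities give
\[
\|u^+\|_2^2\le V_{b_0k'}\sum_ia_i^2\hat s_i\le V_{b_0k'}\|u\|_n^2 .
\]
Therefore $V_{b_0k'}\ge cn^3$.

\emph{Step 4: conclusion.} By \eqref{eq:V} and $2b_0k'\le\bar k$, for large $n$ we have $\Risk_\lambda(f)\ge\sigma^2n$ for all $f$ and all $\lambda\le\lambda_{\bar k}$. Let $f^*$ be the function of Lemma~\ref{lem:bias} at resolution $\bar k$. For $\lambda\ge\lambda_{\bar k}$ it has $\Risk_\lambda(f^*)\ge cR^2\bar k^{-2m}$. Since $\nu=2m_*+d$, this proves the theorem.\qed

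\subsection{Proofs of Theorem~\ref{thm:tuning} and Corollary~\ref{cor:universal}}

\begin{proof}[Proof of Theorem~\ref{thm:tuning}]
Let $k_1=n^{1/\nu-\delta}$. By Lemma~\ref{lem:stability}, $\Stab_{\lambda_{k_1}}$ has probability at least $1-1/n$. Work on this event, and let $k_0\le k'\le k_1$. For $g$ in the space $\mathcal G_{k'}$ of Lemma~\ref{lem:dimension}, \eqref{eq:stable} gives
\[
\|g\|_n^2\ge\tfrac12\|g\|_2^2-\tfrac12\lambda_{k'}\|g\|_\HH^2\ge\lambda_{k'}\|g\|_\HH^2 .
\]
So at least $ck'^{\,d}$ eigenvalues satisfy $\hat s_i\ge\lambda_{k'}$. For each of them, \eqref{eq:stable} gives $\hat s_i\le\frac32\|\hat e_i\|_2^2+\frac12\lambda_{k'}$, and hence $\|\hat e_i\|_2^2\ge\hat s_i/3$. Thus $V_{k'}\ge ck'^{\,d}$. Now \eqref{eq:V} with $k'=\min\{k/2,k_1\}$ proves \eqref{eq:varlower}.

Let $m>m_*$. Sufficiency of the stated tuning is Theorem~\ref{thm:upper}. For necessity, put $k_*=n^{1/(2m+d)}$ and choose $\delta$ so small that $k_1/k_*\to\infty$. Let $k(n)$ be the resolution of $\min\{\lambda(n),\lambda_{k_0}\}$. If $k(n)/k_*\to\infty$ along a subsequence, we use \eqref{eq:varlower}. If $k(n)/k_*\to0$ along a subsequence, we use Lemma~\ref{lem:bias}. In both cases there are targets $f_n\in H^m(R)$ such that $n^{2m/(2m+d)}\Risk_{\lambda(n)}(f_n)\to\infty$ in probability along the subsequence. By Lemma~\ref{lem:smallball}, the same holds for the squared error. The form for the Gaussian kernel follows from \eqref{eq:gauss}.
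\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower} and Remark~\ref{rem:smallball}, optimality for all $m>0$ is equivalent to $m_*=0$. By Theorem~\ref{thm:critical}, this is equivalent to $\gamma=0$, that is, to $J(t)=t^{o(1)}$. For $t\ge1$,
\[
J(t)\le\omega(et)-\omega(0)\qquad\text{and}\qquad\omega(t)\le\omega(1)+J(t)\log t .
\]
So $J(t)=t^{o(1)}$ if and only if $\omega(t)=t^{o(1)}$.

The kernel \eqref{eq:mixture} has spectral density $S(\xi)=e^{-2\omega(|\xi|)}$, where
\[
e^{-2\omega(t)}=(2\pi)^{(d-1)/2}\int_\R e^{-dz-z^2/2}\exp\big(-\tfrac12e^{2(\log t-z)}\big)\,\mathrm{d}z .
\]
This is smooth and decreasing for $t>0$, and continuous at $0$. As a function of $\log t$ it is a convolution of two log-concave functions, hence log-concave \citep{Prekopa}. So $J$ is nonnegative and nondecreasing. All exponential moments of $\zeta$ are finite, so $e^{-2\omega(t)}=O(t^{-a})$ for every $a$, and $J$ is unbounded. Restricting the integral to $z\in[\log t,\log t+1]$ shows that $\omega(t)=O(\log^2t)$.
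\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:Gamma}
For $k\ge k_0$,
\begin{equation}\label{eq:Gamma}
c\,k^dj_k\le\Gamma_k\le C\,k^dj_k^{\,d}.
\end{equation}
Under the ball condition $\Gamma_k\asymp k^dj_k$. If $\X$ has a corner then $\Gamma_k\asymp k^dj_k^{\,d}$.
\end{lemma}

\begin{proof}
Write $j=j_k$ and $r=r_k$, so that $r^{-d}\asymp(k/j)^d$. The quantity $\mathcal C_l(A,x)$ in (P1) decreases when $A$ grows. Under an affine map it is divided by the absolute value of the determinant.

The inscribed parallelepiped gives $\Gamma_k\le Cj^{2d}r^{-d}$. Under the ball condition, each $x\in\X$ lies in a ball of radius $r/2$ contained in $\X\cap B(x,r)$, so $\Gamma_k\le Cj^{d+1}r^{-d}$. At a corner, $\X\cap B(x_0,r)\subset x_0+A[0,Cr]^d$, so $\Gamma_k\ge cj^{2d}r^{-d}$.

In general, let $x_0$ minimize the first coordinate on $\X$. Then $\X\cap B(x_0,r)\subset x_0+[0,r]\times[-r,r]^{d-1}$. Take a product of univariate extremal polynomials of degree $\lfloor j/d\rfloor$. By (P1) in dimension one, the first coordinate contributes a factor of order $j^2/r$, and each other coordinate a factor of order $j/r$. Hence $\Gamma_k\ge cj^{d+1}r^{-d}$.
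\end{proof}

\begin{lemma}[Peak functions and their powers]\label{lem:needle}
There are constants $b_1,b_2,\ldots\ge1$ with the following property. For each $k\ge k_0$ there are $x_0\in\X$ and a continuous function $F$ with $F(x_0)=1$ and $\|F\|_2^2\le C/\Gamma_k$, such that for every integer $q\ge1$ and every $k'\ge b_qk$, some $u\in\HH$ satisfies
\[
\|u-F^q\|_\infty^2+\lambda_{k'}\|u\|_\HH^2\le(b_qk/k')^{2j_k}/\Gamma_k .
\]
\end{lemma}

\begin{proof}
Write $j=j_k$ and $r=r_k$. Choose $x_0\in\X$ and $p\in\Pol_j$ with $p(x_0)=1$ and $I:=\int_{\X\cap B(x_0,r)}p^2\le2/\Gamma_k$. With $z=x-x_0$, put
\[
F(x)=p(x)\prod_{i=1}^d\sinc\big(\sqrt d\,C_2z_i/r\big)^{2\lceil j\rceil}.
\]
The product is at most $\min\{1,(r/(C_2|z|))^{2\lceil j\rceil}\}$. By (P2),
\[
F(x)^2\le p(x)^2\le C_2^{\,j}r^{-d}I\quad(|z|\le r),\qquad
F(x)^2\le r^{-d}I\,(r/|z|)^{2j}\quad(|z|\ge r).
\]
Since $j\ge d$, the integral of $F^2$ over $|z|\ge r$ is at most $CI$. Hence $\|F\|_2^2\le C/\Gamma_k$. Also $r^{-d}I\le C$ by \eqref{eq:Gamma}. The product of sinc functions has spectrum in a ball of radius $Cj/r\le Ck$, and multiplication by a polynomial does not enlarge the spectrum. So for a constant $A\ge1$, $F$ has spectrum in $B(0,Ak)$, and
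\[
\sup_{\R^d}F^2\le A^j,\qquad\|F\|_{L^2(\R^d)}^2\le A^j/\Gamma_k .
\]
Thus $F^q$ has spectrum in $B(0,Aqk)$, and $\|F^q\|_{L^2(\R^d)}^2\le A^{qj}/\Gamma_k$.

For $k'\ge Aqk/c_0$, let $u=\mathcal E_{k'}(F^q)$. By \eqref{eq:tangent} and $J(Aqk)\ge j$, on the spectrum of $F^q$ we have
\[
e^{2\omega(|\xi|)-2\omega(c_0k')}\le\Big(\frac{Aqk}{c_0k'}\Big)^{2j}.
\]
Since $j\le k$, we also have $e^{-k'/2}\le(e^{-k'/4k})^{2j}\le(4k/k')^{2j}$. Lemma~\ref{lem:synthesis} now gives the claim if $b_q$ is large enough.
\end{proof}

\begin{lemma}[Sampling inequality]\label{lem:sampling}
There is a constant $b_0\ge1$ such that, for large $n$, the following holds with probability at least $1-1/n$. For all $k_0\le k\le c(n/\log n)^{1/d}$ and all $v\in\HH$,
\[
\|v\|_n^2\le\lambda_{b_0k}\|v\|_\HH^2\quad\Longrightarrow\quad\|v\|_\infty^2\le n\lambda_k\|v\|_\HH^2 .
\]
\end{lemma}

\begin{proof}
Let $\rho=(C_3\log n/n)^{1/d}$. At most $Cn$ cells of the grid of mesh $\rho/2$ lie in $\X$. The interior of each is empty with probability at most $\exp(-cC_3\log n)$. So if $C_3$ is large, then with probability at least $1-1/n$ every axis-parallel cube in $\X$ of side at least $\rho$ has a design point in its interior. Work on this event.

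Let $b\ge1$ be a constant, let $j=j_k$, and suppose that $\|v\|_n^2\le\lambda_{bk}\|v\|_\HH^2$ and $bk\le c_3/\rho$. Here $c_3\le1$ is a small constant independent of $b$. In particular $(bk)^d\le n$. Fix $x\in\X$. Lemma~\ref{lem:local} gives $p\in\Pol_j$ with
\[
|v-p|\le\eta\quad\text{on }\X\cap B(x,r_k/b),\qquad\eta^2=Cn\,b^{-2j}\lambda_k\|v\|_\HH^2,
\]
where we take $C\ge1$. By Lemma~\ref{lem:scale}, $v(x_i)^2\le n\|v\|_n^2\le\eta^2$ for all $i$. So $|p|\le2\eta$ at every design point in $B(x,r_k/b)$.

The set $\X\cap B(x,r_k/b)$ contains an axis-parallel cube $Q$ of side $c_2r_k/b$. Cut $Q$ as in (P3), with $l=\lfloor j\rfloor$. The subcubes have side at least $c_1c_2/(2a_dbk)$, which is at least $\rho$ if $c_3$ is small. So each has a design point in its interior. By (P3) and then (P2), $|p(x)|\le C^j\eta$. Therefore
\[
v(x)^2\le C_4^{\,j}\,b^{-2j}\,n\lambda_k\|v\|_\HH^2,
\]
with $C_4\ge1$ independent of $b$. Take $b=b_0=C_4^{1/2}$.
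\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
For each $k\ge k_0$ there is a smooth $f\in H^m(R)$ such that $\|\bar f_\lambda-f\|_2^2\ge cR^2k^{-2m}$ for every design and every $\lambda\ge\lambda_k$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection in $L^2(P_X)$ onto the span of the $e_i$ with $s_i\ge\lambda_{2k}$. By Lemma~\ref{lem:dimension}, $\rank\Pi\le Ck^d$. Let $f=\sum_i\pm\chi_i$, with the bumps of \eqref{eq:bumps} and independent random signs. Then $\|f\|_\infty=1$, and $\|f\|_2\ge c_4$ for a constant $c_4$ independent of $l$. Since the bumps are orthogonal,
\[
\E\|\Pi f\|_2^2=\sum_i\|\Pi\chi_i\|_2^2\le Cl^{-d}\rank\Pi .
\]
Take $l=\lceil bk\rceil$ with a large constant $b$. Then some choice of signs has $\|\Pi f\|_2\le c_4/2$.

By \eqref{eq:filterbound}, $\|\bar f_\lambda\|_\HH\le E\lambda^{-1/2}\le E\lambda_k^{-1/2}$. So by Lemma~\ref{lem:scale},
\[
\|\bar f_\lambda-\Pi\bar f_\lambda\|_2\le\lambda_{2k}^{1/2}\|\bar f_\lambda\|_\HH\le E2^{-j_k}.
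\]
Hence $\|\bar f_\lambda-f\|_2\ge\|(\mathrm{Id}-\Pi)(\bar f_\lambda-f)\|_2\ge c_4/2-E2^{-j_k}\ge c_4/4$ if $k_0$ is large. By \eqref{eq:bumps}, $cRk^{-m}f\in H^m(R)$, and $\bar f_\lambda$ is linear in $f$.
\end{proof}

\begin{lemma}\label{lem:smallball}
Let $Y$ be a Gaussian vector in a finite-dimensional Hilbert space, with arbitrary mean and $\E\|Y\|^2>0$. Then $\PP(\|Y\|^2\le\theta\,\E\|Y\|^2)\le\sqrt{e\theta}$ for all $\theta>0$.
\end{lemma}

\begin{proof}
In an eigenbasis of the covariance, let the coordinates have means $a_i$ and variances $v_i$. Put $a^2=\sum a_i^2$ and $v=\sum v_i$. For $s>0$,
\[
\E e^{-s\|Y\|^2}=\prod_i\frac{e^{-sa_i^2/(1+2sv_i)}}{\sqrt{1+2sv_i}}
\le\frac{e^{-sa^2/(1+2sv)}}{\sqrt{1+2sv}}\le\frac{1}{\sqrt{1+2s(v+a^2)}},
\]
where the last step uses $e^{-x}\le(1+2x)^{-1/2}$. Apply Markov's inequality with $s=1/(2\theta\,\E\|Y\|^2)$.
\end{proof}

\begin{thebibliography}{99}
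\small

\bibitem[Bauer et~al.(2007)]{BPR}
F.~Bauer, S.~Pereverzev and L.~Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity} 23, 2007.

\bibitem[Berry(1994)]{Berry}
M.~V. Berry. Faster than Fourier. In \emph{Quantum Coherence and Reality}. World Scientific, 1994.

\bibitem[Caponnetto and De~Vito(2007)]{CDV}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.

\bibitem[Cohen et~al.(2013)]{CDL}
A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.

\bibitem[Cohen and Dolbeault(2020)]{DC}
A.~Cohen and M.~Dolbeault. Optimal sampling and Christoffel functions on general domains. arXiv:2010.11040, 2020.

\bibitem[Ditzian and Prymak(2016)]{DPr}
Z.~Ditzian and A.~Prymak. On Nikol'skii inequalities for domains in $\R^d$. \emph{Constr. Approx.} 44, 2016. arXiv:1409.5397.

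\bibitem[Dommel and Lakshmanan(2025)]{DL}
P.~Dommel and R.~Lakshmanan. Uniform convergence for Gaussian kernel ridge regression. arXiv:2508.11274, 2025.

\bibitem[Dommel and Pichler(2025)]{DPi}
P.~Dommel and A.~Pichler. On the approximation of kernel functions. \emph{J. Mach. Learn. Res.} 26, 2025.

\bibitem[Eberts and Steinwart(2013)]{ES}
M.~Eberts and I.~Steinwart. Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.} 7, 2013.

\bibitem[Fischer and Steinwart(2020)]{FS}
S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem[Hagrass and Sriperumbudur(2026)]{HagS}
O.~Hagrass and B.~K. Sriperumbudur. Regularization vs.\ convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.

\bibitem[Hamm and Steinwart(2021)]{HS}
T.~Hamm and I.~Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Statist.} 49, 2021.

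\bibitem[Karvonen and Oates(2026)]{KO}
T.~Karvonen and C.~J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem[Kosloff and Tal-Ezer(1993)]{KT}
D.~Kosloff and H.~Tal-Ezer. A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction. \emph{J. Comput. Phys.} 104, 1993.

\bibitem[Li et~al.(2023)]{LZL}
Y.~Li, H.~Zhang and Q.~Lin. On the saturation effect of kernel ridge regression. \emph{ICLR}, 2023.

\bibitem[Lin and Reimherr(2025)]{LR}
H.~Lin and M.~Reimherr. Fixed-Gaussian spectral algorithms: minimax optimal rates for misspecified learning and transfer. arXiv:2501.10870, 2025.

\bibitem[Madych and Nelson(1992)]{MN}
W.~R. Madych and S.~A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. \emph{J. Approx. Theory} 70, 1992.

\bibitem[Minsker(2017)]{Minsker}
S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.

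\bibitem[Pauwels et~al.(2018)]{PBV}
E.~Pauwels, F.~Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. \emph{NeurIPS}, 2018.

\bibitem[Platte et~al.(2011)]{PTK}
R.~B. Platte, L.~N. Trefethen and A.~B.~J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.} 53, 2011.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem[Rieger and Zwicknagl(2010)]{RZ}
C.~Rieger and B.~Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. \emph{Adv. Comput. Math.} 32, 2010.

\bibitem[Steinwart and Christmann(2008)]{SC}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Stone(1982)]{Stone}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.

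\bibitem[Tropp(2015)]{Tropp}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem[von Bahr and Esseen(1965)]{vBE}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.

\bibitem[Wendland(2005)]{Wendland}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem[Widom(1964)]{Widom}
H.~Widom. Asymptotic behavior of the eigenvalues of certain integral equations.~II. \emph{Arch. Rational Mech. Anal.} 17, 1964.

\bibitem[Xu and Zhang(2024)]{XZ}
Z.~Xu and X.~Zhang. Stability of least squares approximation under random sampling. arXiv:2407.10221, 2024.

\bibitem[Zhang et~al.(2024)]{ZLL}
H.~Zhang, Y.~Li and Q.~Lin. On the optimality of misspecified spectral algorithms. \emph{J. Mach. Learn. Res.} 25, 2024.

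\end{thebibliography}

\end{document}
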